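# Extension of Conditional Probabilities from a Single Uniform Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the extension theorem for conditional probabilities due to Orbanz, which assembles a nonparametric Bayesian model from a projective family of finite-dimensional models. Existing proofs invoke Kolmogorov's theorem at each parameter value, and then show that the resulting measures depend measurably on the parameter. We replace both stages by one elementary construction. The unit interval is cut into nested subintervals whose lengths are the given conditional probabilities, and the limit model is obtained as an image of Lebesgue measure. The proof is short and applies to arbitrary Polish spaces. It does not appeal to an extension theorem, to disintegration, to compactness or to a Borel isomorphism, and it contains the countable Kolmogorov theorem as a special case.

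## 1 Introduction

A nonparametric Bayesian model is often specified by stating what it does on each finite set of coordinates. Since likelihoods and posteriors are conditional probabilities, such a specification must determine a whole family of infinite-dimensional distributions, and the family must be measurable in its parameter. The main theorem of Orbanz [11, Theorem 2] asserts that it does, if there are countably many coordinates and the specifications are consistent almost everywhere.

The simplest proof we know of is the one in [11]. After removing a null set, it applies Kolmogorov's theorem to each remaining value of the condition, and recovers measurability by a π-λ argument. Fritz and Rischel [8, Example 3.6] and Forré [7, Theorem 7.29] argue in the same way. The versions in [6, Corollary 2.184] and [12, Theorem 1] also start from pointwise projective limits. In all of these, the hard part, countable additivity of the limit, is left to the classical theorem. Even the short proof of that theorem by Chin [5] needs a Borel isomorphism with Cantor space, compactness, and a Carathéodory extension. Badger [1] gives a recent treatment by outer measures and compactness. Park and Staton [13] obtain an extension theorem by order-theoretic means, but for a different, domain-theoretic notion of distribution.

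We construct a *sample* of the limit model, as a function of the parameter and of one uniform variable. The law of a sample is automatically countably additive. Since the sample is computed from the given probabilities by sums, comparisons and a limit, it is also measurable in the parameter. Only its marginals remain to be checked, and this takes one estimate.

Matching nested partitions with nested intervals is a classical device. Jessen [9] used it to transfer integration on an infinite product to an interval, and Skorokhod [14] used it to prove his representation theorem. Representations that depend on a parameter appear in [3] and [10, Lemma 3.22]. These representation theorems start from measures that already exist on the target space. Chan [4, Chapter 6] combines Skorokhod's representation with the Daniell–Kolmogorov extension for locally compact state spaces. We claim no novelty for the device. Our point is that it only ever consults finite-dimensional probabilities. It can therefore be run before the limit is known to exist, and then proves the conditional extension theorem by itself.

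## 2 Formal Setup and Notation

Let $(\Omega,\mathcal A,\mathbb P)$ be a probability space, $S$ a Polish space with complete metric $d$, and $E$ a countable index set. The letters $I,J$ denote nonempty finite subsets of $E$. The spaces $S^I$ and $S^E$ carry the product σ-algebras $\mathcal B^I$ and $\mathcal B^E$, and $S^I$ carries the maximum metric. We write $\pi_{JI}:S^J\to S^I$ and $\pi_I:S^E\to S^I$ for the projections, and use the same symbols on other product spaces. A set $\pi_I^{-1}A$ with $A\in\mathcal B^I$ is a *cylinder over $I$*. Lebesgue measure on the Borel sets of $[0,1)$ is denoted $\lambda$.

For a σ-algebra $\mathcal C\subset\mathcal A$, a *$\mathcal C$-kernel* is a $[0,1]$-valued function $P(A,\omega)$ that is $\mathcal C$-measurable in $\omega$ for every event $A$, and is a probability measure in $A$ for almost every $\omega$. It is a *regular conditional distribution* of a variable $X$ given $\mathcal C$ if, for all $A$,

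$$\mathbb P(B\cap\{X\in A\})=\int_B P(A,\cdot)\,d\mathbb P\qquad\text{for all }B\in\mathcal C. \tag{1}$$

### 2.1 Facts from Measure Theory

Beyond the existence of $\lambda$, we use three textbook facts [2, 10].

- **(F1)** A pointwise limit of measurable maps into a metric space is measurable.
- **(F2)** (Fubini.) If $H\subset\Omega\times[0,1)$ is measurable for the product of $\mathcal C$ with the Borel sets, then $\omega\mapsto\lambda\{u:(\omega,u)\in H\}$ is $\mathcal C$-measurable, with integral $(\mathbb P\otimes\lambda)(H)$.
- **(F3)** Two finite measures of equal total mass coincide if they agree on a generating class that is closed under finite intersections.

In particular, a Borel probability measure on a metric space is determined by its integrals of bounded 1-Lipschitz functions. Indeed, the indicator of a nonempty closed set $F$ is the decreasing limit of the Lipschitz functions $(1-k\operatorname{dist}(\cdot,F))^+$, and (F3) applies to the closed sets.

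## 3 Extension of Conditional Models

For each $I$, let $\Theta^I$ be a parameter variable with values in any measurable space, and let $P^I$ be a $\sigma(\Theta^I)$-kernel on $S^I$. No relation between the variables $\Theta^I$ is assumed.

**Definition 1** (Conditionally Projective Family [11]). The family $\{P^I\}$ is *conditionally projective* if, whenever $I\subset J$,

$$P^J(\pi_{JI}^{-1}\,\cdot\,,\omega)=P^I(\cdot,\omega)\qquad\text{for almost every }\omega. \tag{2}$$

Allowing the null set to depend on the event gives the same notion, by (F3), because $\mathcal B^I$ is generated by a countable algebra.

Let $\mathcal C^E$ be the σ-algebra generated by all the variables $\Theta^I$. Let $\mathcal D^E\subset\mathcal C^E$ be the σ-algebra generated by all the functions $P^I(A,\cdot)$.

**Theorem 1** (Extension of Conditional Probabilities). *Let $\{P^I\}$ be conditionally projective.*

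*(i) There is a $\mathcal C^E$-kernel $P^E$ on $S^E$, unique up to a null set, such that for every $I$,*

$$P^E(\pi_I^{-1}\,\cdot\,,\omega)=P^I(\cdot,\omega)\qquad\text{for almost every }\omega. \tag{3}$$

*It can be chosen $\mathcal D^E$-measurable and of the form*

$$P^E(A,\omega)=\lambda\{u:Y(\omega,u)\in A\} \tag{4}$$

*for a measurable map $Y:\Omega\times[0,1)\to S^E$. Under $\mathbb P\otimes\lambda$, it is a regular conditional distribution of $Y$ given $\mathcal C^E$.*

*(ii) If the parameters take values in product spaces and $\pi_{JI}\Theta^J=\Theta^I$ for all $I\subset J$, then $\mathcal C^E=\sigma(\Theta^E)$, where $\Theta^E:=(\Theta^{\{i\}})_{i\in E}$.*

*(iii) Suppose each $P^I$ is a regular conditional distribution of $X^I=(X_i)_{i\in I}$ given $\Theta^I$, for variables $X_i$ on $\Omega$. Then the kernel (4) is a regular conditional distribution of $X^E=(X_i)_{i\in E}$ given $\mathcal D^E$. Under the hypothesis of (ii), it is also one given $\Theta^E$.*

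Parts (i) and (ii) contain everything established in the proof of [11, Theorem 2]. Part (iii) also verifies the identity (1) for observation variables given in advance, a step that proof omits.

*Proof Sketch.* (The complete proof is in Appendix A.) Partition $S^E$ into successively finer cylinders, which fix more and more coordinates with increasing accuracy. For given $\omega$, partition $[0,1)$ in the same pattern, using the conditional probabilities of the cylinders as lengths. A point $u$ selects nested intervals, hence nested cylinders, hence a limit point $Y(\omega,u)$. For a Lipschitz function of the coordinates in $I$, the integrals under the law of $Y(\omega,\cdot)$ and under $P^I(\cdot,\omega)$ have the same approximating sums, so they are equal. $\square$

**Example** (Unrelated Parameters). Without the hypothesis of (ii), one cannot replace $\mathcal D^E$ by $\mathcal C^E$ in (iii). Let $E=\mathbb N$, let $\xi,\eta$ be independent fair bits, and put $X_i=\xi$ for all $i$. Take $\Theta^{\{1\}}=\eta$ and $\Theta^{\{2\}}=\xi+\eta \bmod 2$, with all other $\Theta^I$ constant. Each $\Theta^I$ is independent of $\xi$, so $P^I$ is the unconditional law of $X^I$, and (2) holds. But $\mathcal C^E$ determines $\xi$, so the conditional distribution of $X^E$ given $\mathcal C^E$ is a point mass and violates (3). For unrelated parameters, the conditional probability given $\mathcal C^E$ in [11] must therefore be understood as in (i).

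## 4 Conjugacy

Part (i) holds on any probability space, including the range of a statistic. This gives a short derivation of the constructive part of the conjugacy theorem [11, Theorem 3(i)]. We do not treat its converse part.

**Corollary 2** (Conjugacy of the Limit). *Let $X^I=\pi_IX^E$ and $\Theta^I=\pi_I\Theta^E$, where $\Theta^E$ takes values in $S^E$. Suppose the posteriors of $\Theta^I$ given $X^I$ are conditionally projective and have the form $k^I(\cdot,T^I(X^I))$, for Markov kernels $k^I$ and measurable maps $T^I$. If a measurable map $T$ satisfies $\pi_I\circ T=T^I\circ\pi_I$ for all $I$, then $\Theta^E$ has a posterior given $X^E$ of the form $k^E(\cdot,T(X^E))$.*

The proof is in Appendix B.

## 5 Discussion and Conclusion

We have proved the conditional extension theorem without first proving the unconditional one, which is the case where $\Omega$ is a single point. The table compares our argument with that of [11], completed by the proof of Kolmogorov's theorem in [5].

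| Task | Proof by [11] and [5] | Present proof |
|---|---|---|
| Handling a Polish space | Borel isomorphism theorem | A Cauchy sequence converges |
| Countable additivity | Compactness, then Carathéodory extension | Automatic for an image of $\lambda$ |
| Measurability in the parameter | Separate λ-system argument | Read off from (4) by Fubini |
| Marginals | Another λ-system argument | One Lipschitz estimate |

The existence of $\lambda$ and the facts in Sec. 2.1 rest, as usual, on outer measures and monotone classes. None of them concerns infinite products or projective families, so all the work specific to the extension problem appears in Appendix A.

If one is willing to cite a substantial existence theorem, as the earlier proofs do, there is a shorter route in the setting of (iii). The first two equalities in (7) below do not use our construction. With (F3), they show that each $P^I$ is a conditional distribution of $X^I$ given $\mathcal D^E$. Hence any regular conditional distribution of $X^E$ given $\mathcal D^E$ is the required limit. We have not relied on this, because it moves the difficulty into the existence of regular conditional distributions, and because it presupposes the variable $X^E$ that a model construction is meant to supply.

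## A Proof of Theorem 1

*Cells:* Choose finite sets $I_1\subset I_2\subset\cdots$ with union $E$, and put $d_n(x,y):=\max_{i\in I_n}d(x_i,y_i)$ for $x,y\in S^E$. Write $P_n$ for $P^{I_n}$, regarded as a kernel on the cylinders over $I_n$.

The only cell of level $0$ is $S^E$. Split each cell $C$ of level $n-1$ into a finite or infinite sequence $C_1,C_2,\dots$ of disjoint nonempty cylinders over $I_n$, each of $d_n$-diameter at most $1/n$. This is possible because countably many balls of radius $1/(2n)$ cover $S^{I_n}$. The pieces are the cells of level $n$, and cells of different levels count as distinct. Fix a point $x_C$ in every cell $C$.

Put $m_C(\omega):=P_n(C,\omega)$ for cells of level $n\ge1$, and $m_C:=1$ at level $0$. By (2), each of the countably many equations

$$m_C(\omega)=\sum_j m_{C_j}(\omega) \tag{5}$$

holds almost everywhere. The set $G$ on which they all hold thus belongs to $\mathcal D^E$ and has probability one.

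*Construction of the sample:* For $\omega\in G$, assign to each cell $C$ the interval $L_C(\omega):=[a_C(\omega),\,a_C(\omega)+m_C(\omega))$, where $a_C:=0$ at level $0$ and

$$a_{C_j}:=a_C+\sum_{l<j}m_{C_l}.$$

By (5), the intervals $L_{C_j}(\omega)$ partition $L_C(\omega)$. Hence each $u\in[0,1)$ lies in $L_C(\omega)$ for exactly one cell $C$ of level $n$, and these cells decrease as $n$ grows. Set $Y_n(\omega,u):=x_C$ for this cell.

For $k\geq n$, both $Y_k$ and $Y_n$ lie in $C$, so $d_n(Y_k,Y_n)\le 1/n$. Since $d$ is complete, $Y_n$ converges in every coordinate to a limit $Y$, and

$$d_n(Y,Y_n)\le 1/n\qquad\text{on }G\times[0,1). \tag{6}$$

For $\omega\notin G$, let $Y$ and all $Y_n$ equal one fixed point of $S^E$.

There are countably many intervals, and their endpoints are $\mathcal D^E$-measurable. So each $Y_n$ is measurable for the product of $\mathcal D^E$ with the Borel sets, and by (F1) so is $Y$. Define $P^E$ by (4). It is an image of $\lambda$, and hence a probability measure, for every $\omega$. By (F2), it is $\mathcal D^E$-measurable and satisfies (1) for $Y$ under $\mathbb P\otimes\lambda$, with $B\in\mathcal C^E$ identified with $B\times[0,1)$.

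*Marginals:* Fix $I$. Almost every $\omega$ lies in $G$ and is such that, whenever $I_n\supset I$, the set function $P_n(\cdot,\omega)$ is a probability measure with marginal $P^I(\cdot,\omega)$. Fix such an $\omega$. Let $g$ be bounded and 1-Lipschitz on $S^I$, and put $f:=g\circ\pi_I$. For $I_n\supset I$, the definition of $Y_n$ gives

$$\int_0^1 f(Y_n(\omega,u))\,du=\sum_{C\text{ of level }n}f(x_C)\,P_n(C,\omega).$$

By (6), the left side is within $1/n$ of $\int f\,dP^E(\cdot,\omega)$. Since $|f-f(x_C)|\le1/n$ on $C$, the right side is within $1/n$ of $\int f\,dP_n(\cdot,\omega)=\int g\,dP^I(\cdot,\omega)$. Letting $n\to\infty$ shows that these integrals are equal. As $g$ was arbitrary, (3) follows.

*Uniqueness:* There are countably many $I$, so two kernels satisfying (3) agree on all cylinders outside a single null set. By (F3), they agree there on $\mathcal B^E$. This proves (i).

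*Projective parameters:* Under the hypothesis of (ii), $\Theta^I=(\Theta^{\{i\}})_{i\in I}$. Both $\mathcal C^E$ and $\sigma(\Theta^E)$ are then generated by the variables $\Theta^{\{i\}}$, which proves (ii).

*Given observation variables:* Let $\mathcal H$ be the algebra of events that, for every sufficiently large $n$, differ by a null set from some event in $\sigma(\Theta^{I_n})$. For $B\in\mathcal H$, $A\in\mathcal B^I$ and large $n$, equations (1), (2) and (3) give in turn

$$\mathbb P(B\cap\{X^I\in A\})=\int_B P_n(\pi_I^{-1}A,\cdot)\,d\mathbb P=\int_B P^I(A,\cdot)\,d\mathbb P=\int_B P^E(\pi_I^{-1}A,\cdot)\,d\mathbb P. \tag{7}$$

Apply (F3) first in $B$ and then in the cylinder. This yields (1) for $X^E$ and $P^E$, for all $B\in\sigma(\mathcal H)$ and all events in $\mathcal B^E$. By (2), $\mathcal H$ contains the events $\{P^I(A,\cdot)\le t\}$, so $\sigma(\mathcal H)\supset\mathcal D^E$. Under the hypothesis of (ii), $\mathcal H$ contains every $\sigma(\Theta^I)$, so $\sigma(\mathcal H)\supset\sigma(\Theta^E)$. This proves (iii). $\square$

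## B Proof of Corollary 2

Equip the target space of $T$ with the law of $T(X^E)$. Since $\pi_IT(X^E)=T^I(X^I)$, the kernels $(A,t)\mapsto k^I(A,\pi_It)$ satisfy (2) on this space event by event, and hence are conditionally projective. Let $k^E$ be their limit from Theorem 1(i).

The kernel $k^E(\cdot,T(X^E))$ is $\sigma(X^E)$-measurable and has the finite-dimensional posteriors as its marginals. By uniqueness, it agrees almost everywhere with their limit on $\Omega$. By Theorem 1(iii), with the roles of $X$ and $\Theta$ exchanged, it is a regular conditional distribution of $\Theta^E$ given $X^E$. $\square$
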